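\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof:}~}{\hfill\rule{2mm}{2mm}\par\medskip}

\begin{document}

\title{\bf A Short Proof of Lin's Classification of Bribery and Control\\
in $k$-Approval and $k$-Veto Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin classified, for each fixed $k$, the complexity of making a given candidate a winner of an unweighted $k$-approval or $k$-veto election by bribery, or by adding or deleting voters or candidates. We prove this classification with one algorithm and two constructions. The problems about voters depend on a single number, the number of rivals singled out by a voter who is worth acting on. They are in P if this number is at most two, and NP-complete otherwise. For the problems about candidates, one construction gives NP-completeness for every $k\ge1$, both rules, both adding and deleting, and both the constructive and the destructive goal. We also recover Lin's results on weighted control and priced bribery. The only outside results used are Edmonds' matching algorithm and the NP-completeness of three standard problems.
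\end{abstract}

\section{\uppercase{Introduction}}

The outcome of an election can be changed by people who hold no vote. A chair may control who takes part, as a voter or as a candidate, and an outsider may pay voters to change their ballots. Bartholdi, Tovey, and Trick~\cite{BTT92} began the study of how hard it is to find a successful control action. Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} extended it to a chair who wants a candidate to lose, and Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH09} introduced the corresponding problem for bribery.

Lin~\cite{Lin} answered these questions for $k$-approval and $k$-veto. The value of $k$ at which hardness begins varies with the rule and the attack, and $3$-veto shows why. A chair who deletes voters to help a candidate $p$ looks only at voters who veto $p$. Each of them vetoes two rivals, so the chair is choosing edges of a graph. A chair who adds voters looks only at voters who do not veto $p$, and so is choosing triples. The first task is easy and the second is hard.

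Later work extended the classification in several directions. There are dichotomies for all pure scoring rules, for adding voters~\cite{HHS14} and for deleting voters and bribery~\cite{HS16}. These need long case analyses, and the first quotes Lin's algorithms. Weighted voter control was completed in~\cite{FHH15}, and priced bribery by Fitzsimmons and Hemaspaandra~\cite{FH23}. Hardness of adding candidates under $k$-approval was found independently in~\cite{EFS11}, and Chen et al.~\cite{CFNT17} studied candidate control with few voters.

We return to the original classification. The results are known, and our contribution is the proof. Unweighted bribery, voter control, and candidate control, which take eighteen theorems in~\cite{Lin}, take three here.
\begin{itemize}
\item For the easy cases we choose the whole final election, including the bribed ballots, with one matching computation (Theorem~\ref{thm:easy}). There are no separate greedy algorithms, no accounting of excesses and deficits, and no enumeration of parameters.
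\item For the hard voter problems we arrange that an exact cover produces a tie. Summing score differences then proves the converse for all six problems (Theorem~\ref{thm:hard}).
\item For candidate control we build a contest between two teams, whose order can be reversed exactly when a graph problem has a solution. The goal of the chair only determines which team is $\{p\}$ (Theorem~\ref{thm:cand}). This replaces Lin's four Hitting Set constructions.
\end{itemize}
Apart from~\cite{Lin}, the work closest in method is~\cite{FH23}. We credit each borrowed device where it is used.

\section{Table of Results}

\begin{theorem}[Main theorem]\label{thm:main}
For every fixed $k\ge1$, the problems of making $p$ a winner (ties allowed) have the complexities below. Voters are unweighted unless stated otherwise, and NPC means NP-complete.
\begin{center}\upshape
\begin{tabular}{l||c|c||c|c|}
 & \multicolumn{2}{c||}{$k$-approval} & \multicolumn{2}{c|}{$k$-veto}\\
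 & P & NPC & P & NPC\\ \hline\hline
Manipulation & all $k$ & & all $k$ & \\ \hline
Bribery & $k\le2$ & $k\ge3$ & $k\le3$ & $k\ge4$\\ \hline
Adding voters & $k\le3$ & $k\ge4$ & $k\le2$ & $k\ge3$\\ \hline
Deleting voters & $k\le2$ & $k\ge3$ & $k\le3$ & $k\ge4$\\ \hline
Adding or deleting candidates (voters weighted or not) & & all $k$ & & all $k$\\ \hline
\$Bribery & $k\le2$ & $k\ge3$ & $k\le2$ & $k\ge4$\\ \hline
Adding weighted voters & $k=1$ & $k\ge4$ & $k=1$ & $k\ge2$\\ \hline
Deleting weighted voters & $k=1$ & $k\ge2$ & $k=1$ & $k\ge4$\\ \hline
\end{tabular}
\end{center}
Destructive control by adding or deleting candidates is also NP-complete under both rules. Of the two covering problems defined in Section~\ref{sec:match}, swb reduces to $2$-veto \$bribery, and sbw is polynomial-time equivalent both to adding weighted voters under $2$-veto and to deleting weighted voters under $2$-approval.
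\end{theorem}

This contains every entry that Lin's tables mark as new. It also contains all their other resolved entries, except for the rows on weighted manipulation and weighted bribery. Lin quotes those rows from~\cite{HH07,FHH09}, and we neither use nor reprove them.

\section{\uppercase{Preliminaries}}

\subsection{Elections}

Each voter casts a \emph{ballot}, a linear order of the candidates. Under $k$-approval a ballot \emph{marks} its top $k$ candidates and gives each of them a point. Under $k$-veto it marks its bottom $k$ candidates and gives a point to everyone else. The winners are the candidates of highest score. A voter of weight $w$, a positive integer written in binary, counts $w$ times. Elections with at most $k$ candidates are ties, so we assume there are more.

The candidates other than the distinguished candidate $p$ are \emph{rivals}. The \emph{lead} of a rival is its score minus that of $p$. If $d(c)$ is the number of marks of $c$, the lead of $c$ is $d(c)-d(p)$ under approval and $d(p)-d(c)$ under veto. Thus $p$ is a winner exactly when no lead is positive.

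\subsection{Election Problems}

\begin{description}
\item[Name:] \emph{Bribery; Control by Adding or Deleting Voters or Candidates}
\item[Instance:] An election, a candidate $p$, and a quota $q\ge0$. For adding, also a pool of unregistered voters or candidates. Ballots rank all candidates, and absent candidates are skipped when marks are assigned.
\item[Question:] Can $p$ be made a winner by at most $q$ actions of the named kind? An action replaces one voter's ballot, adds one member of the pool, or deletes one voter or candidate.
\end{description}

In \emph{destructive} control the aim is that $p$ not be a winner, and $p$ may not be deleted. In \emph{\$bribery} each voter $v$ has a nonnegative integer price $\pi(v)$, and $q$ bounds the total price. In \emph{manipulation} we choose the ballots of a given list of additional voters. All these problems are clearly in NP.

\subsection{Three NP-Complete Problems}

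Vertex Cover and Clique~\cite{Karp} ask whether a graph has at most $q$ vertices meeting every edge, and whether it has $q$ pairwise adjacent vertices. The third problem is the following.

\begin{description}
\item[Name:] \emph{Restricted Exact Cover by 3-Sets (RX3C)}~\cite{Gon85}
\item[Instance:] A set $U$ of $3q$ elements and a family $\mathcal S$ of $3q$ triples from $U$, with every element in exactly three triples. We may assume $q\ge2$.
\item[Question:] Do some $q$ triples of $\mathcal S$ partition $U$?
\end{description}

\section{Matchings and Edge Covers}\label{sec:match}

We use Edmonds' theorem~\cite{Edm65}: in a graph with integer edge costs, one can find a cheapest perfect matching, or decide that there is none, in polynomial time. The following consequence is standard. Its proof is Tutte's gadget~\cite{Tut54}, with the number of edges fixed by absorbing the slack, as in~\cite{FH23}. We allow an edge to have zero, one, or two distinct ends.

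\begin{lemma}\label{lem:match}
Given a multigraph with integer edge costs, an interval of integers for each vertex, and an integer $\ell\ge0$, one can find in polynomial time a cheapest set $F$ of exactly $\ell$ edges whose degree at every vertex lies in the given interval, or decide that there is none.
\end{lemma}

\begin{proof}
Supply each missing end of an edge by a new vertex with interval $[0,1]$. Let $\delta(v)$ be the degree of $v$, and let $[a(v),b(v)]$ be its interval intersected with $[0,\delta(v)]$. Put $g=2\ell-\sum_v a(v)$. There is no solution if an interval is empty, if $g<0$, or if $\ell$ exceeds the number of edges.

Otherwise, replace each edge by two \emph{end nodes}, joined at the cost of that edge. For each $v$, add $\delta(v)-a(v)$ \emph{local nodes}, each joined to all end nodes at $v$. Add $g$ \emph{global nodes}, and for each $v$ join $b(v)-a(v)$ of its local nodes to all of them. These further edges cost $0$.

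Suppose that the end nodes matched to each other are exactly those of an edge set $F$. The other end nodes at $v$ must be matched to local nodes, and the remaining $\deg_F(v)-a(v)$ local nodes must be matched to global nodes. This can be done, using every global node, if and only if $0\le\deg_F(v)-a(v)\le b(v)-a(v)$ for all $v$ and $2|F|-\sum_v a(v)=g$. These are the required conditions on $F$, and the perfect matching has the same cost as $F$.
\end{proof}

Lin's two covering problems both take a loopless multigraph with positive integer edge weights, vertex demands $b(v)$, and a bound $q$.
\begin{description}
\item[swb] (Simple Weighted $b$-Edge Cover): Is there an edge set of total weight at most $q$ that has at least $b(v)$ edges at each $v$?
\item[sbw] (Simple $b$-Edge Weighted Cover): Is there a set of at most $q$ edges that has weight at least $b(v)$ at each $v$?
\end{description}
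Applying Lemma~\ref{lem:match} for each $\ell$ shows that swb is in P.

\section{Bribery and Control via Voters}

Call a ballot, or its voter, \emph{friendly} if it gives $p$ a point, and \emph{hostile} otherwise. Since no ballot gives anyone more than one point,
\begin{equation}\label{eq:mono}
\text{inserting a friendly ballot or removing a hostile ballot increases no lead.}
\end{equation}
For adding voters, the \emph{useful} voters are the friendly members of the pool. For deleting voters and for bribery, they are the hostile voters. All useful voters mark the same number $r$ of rivals, which we call the \emph{width} of the problem:
\begin{center}
\begin{tabular}{l||c|c|}
 & Adding voters & Deleting voters, bribery\\ \hline\hline
$k$-approval & $r=k-1$ & $r=k$\\ \hline
$k$-veto & $r=k$ & $r=k-1$\\ \hline
\end{tabular}
\end{center}
The symmetry of this table is the duality noted in~\cite{FHH15,HS16}. For these six problems, Theorem~\ref{thm:main} says that width at most two is easy and width at least three is hard.

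\begin{lemma}\label{lem:normal}
Consider voter control, with or without weights, or unweighted bribery, and let $W$ be the set of useful voters. If $p$ can be made a winner, this can be done by acting on exactly $\min(q,|W|)$ voters, all in $W$, with every bribed voter given a friendly ballot.
\end{lemma}

\begin{proof}
For control, (\ref{eq:mono}) lets us cancel actions outside $W$ and take further actions in $W$. For bribery with $q\ge|W|$, make every voter of $W$ friendly. If $q<|W|$, take a successful bribery and make its new ballots friendly. While some originally friendly voter $v$ is bribed, some $w\in W$ is not. Give $v$'s new ballot to $w$ and leave $v$ unbribed. In the final election this replaces $w$'s hostile ballot by $v$'s friendly one. Finally, bribe more voters of $W$ to friendly ballots until $q$ are bribed. By~(\ref{eq:mono}), $p$ remains a winner throughout.
\end{proof}

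\subsection{The Easy Cases}

As in~\cite{Lin}, voters become edges. An extra vertex supplies the marks of the new ballots, a device used for $2$-veto in~\cite{FH23}. The ballots are recovered by a form of McNaughton's wrap-around rule~\cite{McN59}.

\begin{theorem}\label{thm:easy}
Unweighted bribery and control by adding or deleting voters are in P when $r\le2$. Unweighted manipulation is in P for every $k$.
\end{theorem}

\begin{proof}
Replace $q$ by $\min(q,|W|)$. By Lemma~\ref{lem:normal} we seek a final election, won by $p$, that consists of
\begin{itemize}
\item the registered voters outside $W$, who give $f(c)$ marks to each candidate $c$;
\item $i$ voters of $W$, where $i=q$ for adding and $i=|W|-q$ otherwise;
\item $j$ arbitrary friendly ballots, where $j=q$ for bribery and $j=0$ otherwise.
\end{itemize}
By~(\ref{eq:mono}), manipulation is the same task with $W=\emptyset$, $i=0$, and $j$ the number of manipulators. All voters of $W$ treat $p$ alike, as do all friendly ballots, so the final number $t$ of marks of $p$ is known in advance. Let $s$ be the number of rivals marked by a friendly ballot, which is $k-1$ under approval and $k$ under veto.

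Take a vertex for each rival and one more vertex $z$. For each voter of $W$, take an edge whose ends are the $r\le2$ rivals that the voter marks. Join $z$ to each rival by $j$ parallel edges. By Lemma~\ref{lem:match}, decide whether some set of exactly $i+js$ edges has degree $js$ at $z$ and, at each rival $c$, degree at most $t-f(c)$ under approval or at least $t-f(c)$ under veto.

A final election won by $p$ gives such a set: take the edges of its $i$ voters from $W$, and one edge $zc$ for each mark that a new ballot gives to a rival $c$. Conversely, such a set contains exactly $i$ voter edges. List its $js$ edges at $z$ with parallel edges consecutive, and deal them cyclically to $j$ ballots. Each ballot receives $s$ edges. These lead to distinct rivals, since no rival has more than $j$ edges to $z$. Let the ballot mark these rivals, and also $p$ under approval. Each rival $c$ now has $f(c)$ marks plus its degree, so $p$ is a winner.
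\end{proof}

\subsection{The Hard Cases}

Fix an RX3C instance $(U,\mathcal S)$ with $|U|=3q$. If $X$ is a set of at most $k$ candidates, a \emph{voter for $X$} marks $X$ and $k-|X|$ buffer candidates. Under approval, each voter has fresh buffers. Under veto, the buffers come from one fixed set of $k$ candidates, and $2q$ extra registered voters mark exactly this set. Encoding triples as voters, and forcing the bribed ballots by candidates who lack vetoes, both follow~\cite{Lin}.

\begin{theorem}\label{thm:hard}
Unweighted bribery and control by adding or deleting voters are NP-complete when $r\ge3$.
\end{theorem}

\begin{proof}
The quota is $q$, and the candidates are $p$, the elements of $U$, and the buffers. For bribery we also fix a friendly ballot $\beta$ whose marked rivals are new candidates, called \emph{sinks}.

For each $S\in\mathcal S$ create a \emph{set voter}, for $S$ or for $S\cup\{p\}$ as in the table below. This set has at most $k$ members because $r\ge3$. The set voters form the pool when we add, and are registered otherwise. Add registered voters for single candidates until $p$ and each $u\in U$ have the numbers of marks shown, and each sink has $q$ marks. In row~5 the set voters already give $p$ all of its marks.
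\begin{center}
\begin{tabular}{l||c|c|c|c|}
 & Set voter for & $d(p)$ & $d(u)$ & Lead $\lambda$ of $u$\\ \hline\hline
1. Approval, adding & $S\cup\{p\}$ & $q$ & $2q-1$ & $q-1$\\ \hline
2. Approval, deleting & $S$ & $2q$ & $2q+1$ & $1$\\ \hline
3. Approval, bribery & $S$ & $q$ & $2q+1$ & $q+1$\\ \hline
4. Veto, adding & $S$ & $2q$ & $2q-1$ & $1$\\ \hline
5. Veto, deleting or bribery & $S\cup\{p\}$ & $3q$ & $2q+1$ & $q-1$\\ \hline
\end{tabular}
\end{center}

Given an exact cover, act on its $q$ set voters, using $\beta$ as the new ballot in bribery. Then $p$, the elements, and the sinks all have $2q$ marks. A buffer has at most one mark under approval and at least $2q$ under veto. Hence $p$ is a winner.

Conversely, consider a successful attack. In veto bribery, $p$ keeps at least $2q$ marks, so each of the $k$ sinks must gain $q$. Every new ballot therefore marks only sinks, and the effect on $U\cup\{p\}$ is that of a deletion.

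Let $\Phi$ be the sum of the leads of the elements of $U$. It starts at $3\lambda q$ and ends at most $0$. Acting on a set voter lowers $\Phi$ by $3q-3$ in rows 1 and~5, and by $3$ in rows 2 and~4. In row~3 it lowers $\Phi$ by at most $3q+3$, with equality only if the new ballot marks no element of $U$. In every row this number is $3\lambda$. Acting on any other voter achieves strictly less: at most $1$ in row~2, at most $3q+1$ in row~3, and at most $0$ in row~5.

So the attack acts on exactly $q$ set voters, no new ballot of a bribed voter marks an element, and $\Phi$ ends at $0$. As no lead is positive, all elements end in a tie. They also began in a tie, so they all lie in the same number of chosen triples. With $q$ triples and $3q$ elements, this number is one.
\end{proof}

\section{Control via Candidates}

Ballots that put a set ahead of one candidate come from the Hitting Set reductions of~\cite{BTT92,HHR07}. Betzler and Uhlmann~\cite{BU09} used Clique for destructive deletion under plurality, and Lin used clones to protect rivals from deletion. Treating the two sides symmetrically lets one construction serve for all eight problems.

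\begin{theorem}\label{thm:cand}
For every $k\ge1$, constructive and destructive control by adding or by deleting candidates are NP-complete for unweighted $k$-approval and $k$-veto elections.
\end{theorem}

\begin{proof}
Let $G=(X,E)$ be a graph with $E\ne\emptyset$, and let $q\le|X|$ be the quota. For adding, we reduce from Vertex Cover and put $h=1$. For deleting, we reduce from Clique, where we may assume $q\ge4$, and put $h=\binom q2$.

The candidates are the vertices, two nonempty \emph{teams} $A$ and $B$ specified at the end of the proof, and buffers. For adding, the pool is $X$. We write ballots starting from the marked end, so that under either rule the first $k$ candidates present are marked. The ballot $\langle c_1,\ldots,c_i\rangle$ lists $c_1,\ldots,c_i$, then $k+q$ fresh buffers, and then all other candidates. At least $k$ of these buffers survive any attack, so the candidates after them are never marked. Create
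\begin{itemize}
\item for each $a\in A$ and $uv\in E$, two voters sharing the ballot $\langle u,v,y_1,\ldots,y_{k-1},a\rangle$, where the $y_i$ are fresh buffers;
\item for each $b\in B$, $2h-1$ voters with ballots $\langle b\rangle$.
\end{itemize}
Let $L$ be the number of these voters. Under approval, add for each team member $c$ another $L+1$ voters $\langle c\rangle$, each with its own buffers. Team members then have more than $L$ marks and all others at most $L$. Under veto, add for each $c\notin A\cup B$ another $L+1$ voters who list $c$ first and $A\cup B$ last. Team members then have at most $L$ marks and all others more than $L$. These bounds hold for the candidates present after any attack, so every team member beats every nonmember.

The added voters give equally many marks to all team members. Hence the contest between $a\in A$ and $b\in B$ compares $2x(a)$ with $2h-1$, where $x(a)$ is the number of edges whose ballot for $a$ marks $a$. It is never tied, and its result depends only on whether $x(a)\ge h$.

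\emph{Adding.} The ballot of $uv$ marks $a$ exactly when neither $u$ nor $v$ is added. Thus $x(a)$ starts at $|E|\ge h$, and it falls below $h=1$ exactly when the added vertices cover all edges.

\emph{Deleting.} The ballot of $uv$ marks $a$ exactly when at least two of $u,v,y_1,\ldots,y_{k-1}$ are deleted. Thus $x(a)$ starts at $0$, and deleting a $q$-clique raises it to $h$. Suppose that $j$ vertices are deleted, and so at most $q-j$ buffers. An edge counted by $x(a)$ has lost both ends or one of its own buffers. If $j<q$, then since $q\ge4$,
\[
x(a)\le\binom j2+(q-j)<\binom j2+(q-j)\,\frac{q+j-1}{2}=\binom q2 .
\]
If $j=q$, then $x(a)\ge h$ only if the deleted vertices form a clique.

In each case one team is initially ahead of the other, and which one depends only on the rule and the kind of action. On a yes-instance, the chair can reverse every contest between the teams by acting on vertices alone. On a no-instance, the chair can reverse none.

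For constructive control let the trailing team be $\{p\}$, and for destructive control let the leading team be $\{p\}$. Give the other team $q+1$ members, so that at least one of them survives. On a yes-instance the chair reaches the goal. On a no-instance, a trailing $p$ is still beaten and a leading $p$ still beats everyone.
\end{proof}

\section{Weighted and Priced Cases}

Theorems~\ref{thm:hard} and~\ref{thm:cand} remain true with weights or prices, since these may all equal $1$. The next three theorems supply the rest of Theorem~\ref{thm:main}.

For $k=2$ the algorithmic part of the first is proved in~\cite{FH23}, where all possible ballots are offered at no cost in the $2$-approval case. With Lemma~\ref{lem:match} that idea handles $2$-veto as well, and no separate construction is needed.

\begin{theorem}
Unweighted \$bribery is in P for $k$-approval and $k$-veto when $k\le2$. Also, swb is polynomial-time many-one reducible to $2$-veto \$bribery.
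\end{theorem}

\begin{proof}
Let there be $n$ voters, and take the candidates as vertices. Each voter $v$ gives an edge of cost $-\pi(v)$ on the candidates it marks. Each $k$-set of candidates gives $n$ further edges of cost $0$. A bribery corresponds to a choice of $n$ edges: those of the unbribed voters, and one further edge for each new ballot. Its price is $\sum_v\pi(v)$ plus the cost of these edges. For each $t\in\{0,\ldots,n\}$, use Lemma~\ref{lem:match} to find the cheapest choice with degree $t$ at $p$ and degree at most $t$ (approval) or at least $t$ (veto) at each rival. Compare the least price with $q$.

Since swb is in P, the reduction can solve its input and output a fixed yes- or no-instance.
\end{proof}

\begin{theorem}
For $k=1$, control by adding or deleting weighted voters is in P under both rules.
\end{theorem}

\begin{proof}
This is the greedy argument of~\cite{Lin}. By Lemma~\ref{lem:normal} we act only on useful voters. If $r=0$, an action lowers every lead by the voter's weight, so we take the $\min(q,|W|)$ heaviest useful voters. If $r=1$, an action lowers the lead of just one rival. For each rival, take its useful voters, heaviest first, until its lead is at most $0$. Accept if this succeeds with at most $q$ voters in all.
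\end{proof}

The two control problems in the last theorem were shown to be NP-complete in~\cite{FHH15}, and our gadget is a variant of the one used there. On sbw, see also~\cite{BT16}.

\begin{theorem}
The problem sbw, adding weighted voters under $2$-veto, and deleting weighted voters under $2$-approval are NP-complete, and hence polynomial-time equivalent.
\end{theorem}

\begin{proof}
All three are in NP. Given an RX3C instance, form a graph on $U\cup\mathcal S\cup\{z\}$. Join each $S\in\mathcal S$ to $z$ by a \emph{heavy} edge of weight $3$. Join each $u\in U$ to $z$ and to its three triples by \emph{light} edges of weight $1$. Triples have demand $3$, the other vertices have demand $1$, and the bound is $5q$.

Given an exact cover, take the $3q$ light edges at its triples and the $2q$ heavy edges at the other triples. This meets all demands. Conversely, suppose that at most $5q$ edges meet the demands on $U\cup\mathcal S$. Let $l$ of them be light, and let $j$ triples lack their heavy edge. Then $l+(3q-j)\le5q$. Also $l\ge3q$, to cover $U$, and $l\ge3j$, since those $j$ triples need all their light edges. These inequalities force $j=q$ and $l=3q$. The chosen light edges are therefore exactly those of the $j$ triples, which form an exact cover.

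For control, use the quota $5q$ and the candidates $U\cup\mathcal S\cup\{p\}$, with buffers as in Theorem~\ref{thm:hard}. Each edge becomes a voter of the same weight for its ends other than $z$. Add a registered voter of weight $3$ for $\{p\}$. Under $2$-approval the edge voters are registered, so a triple has $6$ marks and an element has $4$. Under $2$-veto they form the pool, and we add a registered voter of weight $2$ for each $\{u\}$ with $u\in U$.

In both elections the leads on $U\cup\mathcal S$ equal the demands, and the useful voters are the edge voters. Acting on one lowers the leads of its ends in $U\cup\mathcal S$ by its weight and changes no other lead on $U\cup\mathcal S$. No buffer has a positive lead before or after such actions. By Lemma~\ref{lem:normal}, control is possible exactly when an exact cover exists.
\end{proof}

\section{\uppercase{Results and Discussion}}

The six thresholds for unweighted bribery and voter control are one threshold, between edges and triples, once they are measured by the width. For candidate control, $k$ only sets the number of buffers on a ballot. The teams in Theorem~\ref{thm:cand} never tie, so that theorem also holds when winning means winning alone.

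The values of $k$ absent from our table were left open by Lin and have since been settled in~\cite{FHH15,FH23}. We have not reproved them. Throughout, $k$ is fixed, the number of candidates is unbounded, and hardness refers to the worst case.

\end{document}
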